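# The Computational Complexity of Centrally Cleared Credit Default Swaps

Claude

*Autonomous unpublished manuscript*

### Abstract

Clearing a financial network with credit default swaps (CDSs) is computationally hard. Schuldenzucker, Seuken and Battiston traced the hardness to *naked* CDSs. They gave a fully polynomial-time approximation scheme for networks in which all protection is covered by the underlying debt, and they left open how to treat a bank that merely passes protection on.

We show that their positive result fails with one such bank. Suppose that all CDSs are routed through a single central counterparty (CCP), which has a perfectly matched book but may default, and that every other bank is covered. With default costs, deciding whether a solution exists is NP-complete in a gap version, provided that defaulting banks pass on a positive share of their incoming payments. Without default costs, finding an $\varepsilon$-solution, or just its defaulting banks, is PPAD-complete for a constant $\varepsilon$. If the CCP is promised to pay at least a share $1-\eta$ in every $\varepsilon$-solution, then this search problem changes from PPAD-hard to polynomial at $\varepsilon=(1/8+o(1))\eta^2$ as $\eta\to0$. On the way, we prove that PURE-CIRCUIT remains PPAD-complete with a single negation.

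## 1 Introduction

Two responses to the 2008 crisis were aimed at the market for credit default swaps. One was to restrict *naked* CDSs, i.e., protection bought by a party that does not hold the insured debt. The other was *central clearing*, where a contract between a seller and a buyer is replaced by two contracts with a central counterparty (CCP) in the middle. A CCP buys exactly as much protection as it sells. One would therefore expect a market that obeys both rules to be particularly easy to analyze.

In this paper, we test this expectation on the *clearing problem*, which asks what share of its liabilities each bank can pay after a shock. For debt contracts, the problem can be solved in polynomial time (Eisenberg and Noe, 2001; Rogers and Veraart, 2013). Schuldenzucker, Seuken and Battiston (2017), henceforth SSB, showed that CDSs make the existence problem NP-complete and the approximate search problem PPAD-complete. If there are no naked CDSs, however, a solution always exists (Schuldenzucker, Seuken and Battiston, 2020) and there is a fully polynomial-time approximation scheme (FPTAS; SSB, Theorem 6).

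A CCP does not hold the insured debt, so this theorem does not apply to it. SSB (footnote 25) regard the positions of an intermediary as indirectly covered and leave them to future work. Two questions arise:

1. Do existence and the FPTAS survive when covered CDSs are routed through one CCP?
2. If not, what accuracy can be reached when the CCP pays almost in full?

The answer to the first question is negative. With default costs, it is NP-complete to distinguish networks with an exact solution from networks with no $\varepsilon$-solution, for a small constant $\varepsilon$. The only exception is the case where default destroys all incoming payments (Section 3). Without default costs, it is PPAD-complete to find an $\varepsilon$-solution or its set of defaulting banks, again for a constant $\varepsilon$ (Section 4). Our hard instances have no naked CDSs before their trades are routed through the CCP. SSB argued that central clearing does not remove complexity. We find that it can create it.

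For the second question, we obtain matching bounds in networks without default costs. Call the unpaid share of the CCP's liabilities its *haircut*, and suppose that it is at most $\eta$ in every $\varepsilon$-solution. For every $\sigma<1/8$ and small $\eta$, the search problem is still PPAD-hard at $\varepsilon=\sigma\eta^2$ (Section 4). It can be solved in polynomial time as soon as

$$\varepsilon>\tfrac12\bigl(1-\sqrt{1-\eta}\bigr)^2=\eta^2/8+O(\eta^3)$$

(Section 5). Thus, arbitrarily small haircuts rule out an approximation scheme unless PPAD = FP, but the attainable error is much smaller than the haircut.

The hardness results of SSB have been strengthened several times. Ioannidis, de Keijzer and Ventre (2021) proved FIXP-completeness of exact clearing. Explicit constants for approximate clearing are due to Ioannidis, de Keijzer and Ventre (2023), Dohn, Hansen and Klinkby (2024), and Kanellopoulos and Melissourgos (2026). Čertík (2026) found the sharp thresholds for general networks and for fully funded CDS writers. None of these hardness results restricts naked positions.

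The closest earlier result is Theorem 5 of Ioannidis, de Keijzer and Ventre (2023). It gives a polynomial-time algorithm when all CDSs are covered and written by a *central CDS debtor*, a bank that holds no CDSs and cannot default. Our CCP stands between sellers and buyers and can be brought down by a failing seller. The effect of central clearing on exposures has been studied in economics (e.g., Duffie and Zhu, 2011). We know of no earlier hardness result for finding a solution in networks where no bank is a net buyer of naked protection.

### Techniques Used

Earlier reductions spend a naked CDS on every negation. We have only one bank that responds non-monotonically to the others, and its recovery rate is only known up to a constant error. We overcome this by showing that PURE-CIRCUIT (Deligkas, Fearnley, Hollender and Melissourgos, 2022) needs just one NOT gate. Berkowitz (1982) observed that negations can be replaced by monotone threshold functions if the number of ones in the input is known. We use a cycle through our one NOT gate to force this number to be almost constant. In acyclic circuits, by contrast, inverting $n$ bits takes about $\log_2 n$ negations (Markov, 1958).

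A second obstacle is that covered gadgets shrink. The protection on a bank is bounded by its debt, so a gate typically has a smaller balance sheet than its inputs. To close cycles, we need a gadget whose output is larger than its input. Without default costs, we obtain it from the haircut. Our algorithm shows that this amplification can be cancelled at the price of an error of about $\eta^2/8$. It combines the Lipschitz envelope of McShane (1934) with an $\ell_1$ estimate of the kind that Eisenberg and Noe (2001) proved for debt. The use of gadgets with source and sink banks follows SSB.

### Basic Notation

We write $x=y\pm\varepsilon$ for $|x-y|\le\varepsilon$, and $x^+$ for $\max(0,x)$. All inputs and fixed parameters are rational. "Sufficiently small" refers to a bound that may depend on the fixed parameters, but not on the instance.

## 2 Financial Networks with a Central Counterparty

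We first recall the model of SSB and then define the networks that we study.

### 2.1 The Model

**Financial System.** Each bank $i\in N$ has external assets $e_i\ge0$. It owes a debt $c^\emptyset_{i,j}\ge0$ to bank $j$ and writes to $j$ a CDS of notional $c^k_{i,j}\ge0$ on the *reference entity* $k$. The banks named in a contract are distinct. We call $d_i:=\sum_j c^\emptyset_{i,j}$ the *size* of $i$. All systems are *non-degenerate*: CDS writers and reference entities have positive size. Default costs are given by $\alpha,\beta\in[0,1]$, where $\alpha=\beta=1$ means that there are none.

**Assets and Liabilities.** For recovery rates $r\in[0,1]^N$, let $x_i:=1-r_i$ be the *loss* of $i$. The liabilities, assets, and assets after default costs are

$$l_{i,j}:=c^\emptyset_{i,j}+\sum_k c^k_{i,j}x_k,\qquad l_i:=\sum_j l_{i,j},$$

$$a_i:=e_i+\sum_j r_jl_{j,i},\qquad a_i':=\alpha e_i+\beta\sum_j r_jl_{j,i}.$$

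**Solutions.** Let $F_i(r):=1$ if $a_i\ge l_i$, and $F_i(r):=a_i'/l_i$ otherwise. An *exact solution* is a fixed point of $F$.

**Definition 1** (Approximate Solution and Default Set; SSB). A vector $r$ is an *$\varepsilon$-solution* if each bank satisfies at least one of

$$r_i=1\pm\varepsilon\ \text{ and }\ a_i\ge(1-\varepsilon)l_i,\qquad\qquad r_i=a_i'/l_i\pm\varepsilon\ \text{ and }\ a_i<(1+\varepsilon)l_i.$$

A set $D\subseteq N$ is an *$\varepsilon$-default set* if some $\varepsilon$-solution has $a_i\ge(1-\varepsilon)l_i$ for all $i\notin D$ and $a_i<(1+\varepsilon)l_i$ for all $i\in D$.

If $F(r)=r\pm\varepsilon$ in every coordinate, then $r$ is an $\varepsilon$-solution. Without default costs the converse holds as well, so the condition for a bank with liabilities is

$$x_i=\left(\frac{l_i-a_i}{l_i}\right)^+\pm\varepsilon.\tag{1}$$

Membership of our problems in NP and PPAD follows from SSB (Lemma 1 and Theorems 2 and 4), so we only prove hardness.

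### 2.2 Central Clearing

**Definition 2** (Centrally Cleared Covered System). A financial system with a distinguished bank $C$, the CCP, is a *centrally cleared covered system* if the following hold.

1. *Central clearing:* $C$ is the writer or the holder of every CDS.
2. *Matched book:* $\sum_i c^k_{i,C}=\sum_j c^k_{C,j}$ for every $k$.
3. *Covered members:* $c^k_{C,j}\le c^\emptyset_{k,j}$ for every $k$ and every $j\ne C$.

We call the banks other than $C$ the *members* and $h:=x_C$ the *haircut*.

We describe our constructions in terms of *trades*. When $i$ *sells* protection $w$ on $k$ to $j$, we add a CDS on $k$ of notional $w$ from $i$ to $C$ and another from $C$ to $j$. The buyer will always hold enough debt of $k$ to cover its purchases. Unless we name another bank, every debt is owed to, and all protection is bought by, a *sink* that has no liabilities. We always set $e_C=d_C$, so the CCP is solvent if its sellers pay.

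Multiplying all amounts in a gadget by a positive number leaves the ratios $a_i/l_i$ and $a_i'/l_i$ unchanged. We therefore describe each gadget at one convenient scale.

### 2.3 Effects of Central Clearing

Every member has assets that increase with $r$ and liabilities that decrease with $r$. The CCP has two effects on this picture.

First, it can *negate*. Suppose that it clears one unit on $k$ from a sound seller and one unit on $k'$ from a seller that pays nothing. Neglecting its own debt and default costs, we have $r_C=x_k/(x_k+x_{k'})$. The CCP's recovery rate rises with the loss of $k$, although its book is matched.

Second, it can *amplify*. A loss $x$ on one unit of insured debt costs the seller $x$, and it also costs the buyer $hx$.

## 3 The Complexity of Deciding Existence

In this section, we determine for which default costs the existence guarantee survives central clearing.

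**Theorem 1.** *Fix $\alpha,\beta\in[0,1]$.*

1. *If $\beta>0$ and $(\alpha,\beta)\ne(1,1)$, then for sufficiently small $\varepsilon>0$ it is NP-complete to distinguish centrally cleared covered systems with an exact solution from those with no $\varepsilon$-solution.*
2. *Otherwise, every centrally cleared covered system has an exact solution. If $\beta=0$, there is also an FPTAS.*

*Proof of part 2.* If $\alpha=\beta=1$, then $F$ is continuous and Brouwer's theorem applies. Let $\beta=0$. By the matched book,

$$a_C-l_C=e_C-d_C+\sum_i c^\emptyset_{i,C}r_i-\sum_{i,k}c^k_{i,C}x_ix_k.$$

Hence $a_i-l_i$ is nondecreasing in $r$ for every bank, including $C$. So is $a_i'/l_i=\alpha e_i/l_i$, which is less than 1 in default. Thus $F$ is monotone and Tarski's theorem applies.

For the FPTAS, iterate $F$ from $(1,\dots,1)$, rounding down to multiples of $1/\lceil1/\varepsilon\rceil$. The iterates decrease and reach an $\varepsilon$-solution within $|N|\lceil1/\varepsilon\rceil$ steps. $\square$

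For part 1, we choose a sufficiently small constant $\omega$ and let $\varepsilon\le\omega^2$. In the rest of this section, constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$.

### 3.1 Switches

We add a *source* of positive size whose external assets are twice its maximum liabilities. To give a bank *funding* $y$ means to give it external assets $y$ if $\alpha<1$, and a debt claim $y$ on the source if $\alpha=1$. Let $\zeta:=1-\alpha$ in the first case and $\zeta:=1-\beta$ in the second, so that $\zeta\in(0,1]$.

A *switch* is, up to scaling, a member of size 1 with funding $1\pm O(\omega)$ whose other contracts have total notional $O(\omega)$. If the source has loss at most $\varepsilon$, then a switch has $a'/l=1-\zeta\pm O(\omega)$. In an $\varepsilon$-solution, it is therefore either *off*, with loss at most $\varepsilon$, or *on*, with loss $\zeta\pm O(\omega)$.

Call $r$ *regular* if the source has loss at most $\varepsilon$ and every switch is on or off. Say that $r$ *turns a switch on* if $a<(1-\varepsilon)l$, and *turns it off* if $a\ge(1+\varepsilon)l$. Every $\varepsilon$-solution is regular, and a switch that it turns on (off) is on (off).

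**Lemma 1** (Gate Switch). *Let $j\in\{1,2\}$. There is a switch with one or two input switches that every regular $r$ turns on if at least $j$ inputs are on, and turns off otherwise.*

*Proof.* The switch has funding $1+(j-\frac12)\zeta\omega$ and sells protection $\omega$ on each input. If $q$ inputs are on, then $a-l=(j-\frac12-q)\zeta\omega\pm O(\omega^2)$. $\square$

This gives AND, OR and copy gates. A *free bit* is a pair of switches that copy each other.

### 3.2 Reducing Satisfiability to Existence

*Proof of Theorem 1, part 1.* Given a CNF formula, create a free bit for each literal. Using AND and OR gates, compute

- $g$: some variable has both of its literals on;
- $f$: $g$ holds, or every clause has a literal that is on.

The formula is satisfiable if and only if some setting of the free bits gives $(f,g)=(1,0)$. The pair $(0,1)$ never occurs. Put

$$t_1:=\frac{\beta\zeta}{1+2\zeta}\ <\ t_2:=\frac{\beta\zeta}{1+\zeta}.$$

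Add a switch $p$ that holds the only debt of the CCP, of notional $\omega$, and has funding $1-\omega(t_1+t_2)/2$. At a regular $r$, it has $a-l=\omega\bigl(r_C-(t_1+t_2)/2\bigr)\pm O(\omega^2)$. It is thus turned on if $r_C\le t_1+O(\omega)$ and turned off if $r_C\ge t_2-O(\omega)$.

Insert copy gates so that every switch feeds at most two others. Scale all these switches to size $2^{-q}$, where $2^q$ is the least power of two exceeding their number. Then copy each of $f,g,p$ along a chain of switches whose sizes double until they reach 1. From now on, $f,g,p$ denote the ends of these chains and also their states in $\{0,1\}$. For $\omega\le1/6$, all trades so far are covered. Their total notional is $O(\omega)$, and so is $d_C$.

Finally, add two members $o,o'$ of size 1 without assets, and four trades of notional 1. Bank $o$ sells protection on $o'$ and on $f$. The source sells protection on $g$ and on $p$. The sink holds the debt that covers these trades.

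Let $r$ be regular with $r_o,r_{o'}\le\varepsilon$. The CCP has liabilities $1+\zeta(f+g+p)\pm O(\omega)$ and receives $\zeta(g+p)\pm O(\omega)$. Hence $a_C<(1-\varepsilon)l_C$, and up to $O(\omega)$ the ratio $a_C'/l_C$ is as follows.

| | $(f,g)=(0,0)$ | $(f,g)=(1,0)$ | $(f,g)=(1,1)$ |
|---|---|---|---|
| $p=0$ | $0$ | $0$ | $t_1$ |
| $p=1$ | $t_2$ | $t_1$ | $2\beta\zeta/(1+3\zeta)\ge t_2$ |

In an $\varepsilon$-solution, $r_C=a_C'/l_C\pm\varepsilon$. Every entry in the first row turns $p$ on, and the outer entries in the second row turn it off. These cases are contradictory. So $(f,g)=(1,0)$ and the formula is satisfiable.

Conversely, take a satisfying assignment. It prescribes a state for every switch, where we let $p$ and its chain be on. Consider the continuous map that assigns 1 to the source, the sink and the switches prescribed to be off, and $\min(1,a_i'/l_i)$ to all other banks. By Brouwer's theorem it has a fixed point. This vector is regular with the prescribed states, and it has $r_o=r_{o'}=0$ and $r_C=t_1\pm O(\omega)$. It therefore turns every switch to its prescribed state, while $o$, $o'$ and $C$ are in default. Thus it is an exact solution. $\square$

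## 4 The Complexity of Finding a Solution without Default Costs

From now on, $\alpha=\beta=1$. Given $\varepsilon$, we say that a system has *haircut at most $\eta$* if $h\le\eta$ in all of its $\varepsilon$-solutions. Our main result is the following.

**Theorem 2.** *Let $0<\sigma<1/8$, let $\eta>0$ be a constant that is sufficiently small depending on $\sigma$, and let $\varepsilon=\sigma\eta^2$. Given a centrally cleared covered system without default costs, it is PPAD-complete to find an $\varepsilon$-solution, and also to find an $\varepsilon$-default set. Both problems remain hard on systems with haircut at most $\eta$.*

An $\varepsilon$-solution immediately yields an $\varepsilon$-default set, so it suffices to prove hardness for the latter.

### 4.1 Circuits with One Negation

An instance of PURE-CIRCUIT consists of nodes and gates, where each node is the output of exactly one gate. Cycles are allowed. A solution gives every node a value in $\{0,1,\bot\}$ subject to the following constraints.

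- NOT: if the input is $b\in\{0,1\}$, then the output is $1-b$.
- OR: if some input is 1, then the output is 1. If both are 0, it is 0.
- AND: if some input is 0, then the output is 0. If both are 1, it is 1.
- PURIFY (one input, two outputs): at least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem** (Deligkas et al., 2022, Corollary 2.2). *PURE-CIRCUIT is PPAD-complete with the gates PURIFY, NOT, and one or both of OR and AND.*

Without NOT gates, the all-zero assignment is a solution. The next result is therefore best possible.

**Theorem 3.** *PURE-CIRCUIT is PPAD-complete on instances with PURIFY, AND and OR gates and exactly one NOT gate.*

*Proof.* We use two standard subcircuits.

To *spread* a node into $M$ leaves, attach a binary tree of PURIFY gates, as in Deligkas et al. If the root is 0 or 1, all leaves equal it. In any case, at most one leaf is $\bot$. Indeed, the parent of a $\bot$ node is $\bot$, and two siblings are never both $\bot$.

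For a set $L$ of nodes, let $T_K(L)$ be a polynomial-size AND/OR circuit that tests whether at least $K$ inputs are 1. In a solution, its output is 1 if at least $K$ inputs are 1. To see this, replace all $\bot$ inputs by 0. By induction, every gate that then evaluates to 1 is forced to be 1 in the solution. Symmetrically, the output is 0 if fewer than $K$ inputs lie in $\{1,\bot\}$. This is the hazard-freeness of monotone circuits (see Ikenmeyer et al., 2019).

Take an instance with $m\ge1$ NOT gates, with inputs $u_i$ and outputs $w_i$, and delete these gates. Let $M:=2m+2$ and $K:=mM+1$. Spread each $u_i$ into a set $L_i$ of $M$ leaves. Add a new node $z$ and spread it into $K$ leaves. Let $L$ be the set of all these leaves, and set

$$y:=T_K(L),\qquad z:=\mathrm{NOT}(y),\qquad w_i:=T_{K-m-1}(L\setminus L_i).$$

Consider a solution. Let $n_1$ and $n_\bot$ count the leaves with values 1 and $\bot$, so that $n_\bot\le m+1$.

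- If $y=1$, then $z=0$. Hence $n_1+n_\bot\le mM<K$, which forces $y=0$.
- If $y=0$, then $z=1$. Hence $n_1\ge K$, which forces $y=1$.

Therefore $y=\bot$. This requires $n_1<K\le n_1+n_\bot$, and so

$$K-m-1\le n_1\le K-1.$$

If $u_i=0$, then all $n_1$ ones lie in $L\setminus L_i$, so $w_i=1$. If $u_i=1$, then $L\setminus L_i$ contains at most $(K-1)+(m+1)-M=K-m-2$ nonzero values, so $w_i=0$. All deleted gates are thus satisfied, and we have a solution of the original instance. $\square$

### 4.2 Monotone Gadgets

Fix $\mu\in(0,1/12]$ with $1-8\mu>8\sigma$, and put $\kappa:=\mu\eta$. Since $\varepsilon=\sigma\eta^2$ and $\eta$ is sufficiently small, $\varepsilon$ is smaller than any constant multiple of $\eta$ that appears below. Constants may depend on $\sigma$ and $\mu$, but not on $\eta$. All statements refer to an arbitrary $\varepsilon$-solution and follow from (1).

Our gadgets have one or two input banks, and $s$ denotes the sum of their losses. They are specified by *thresholds* $0<\theta_0<\theta_1$ whose ratio is a constant.

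**Lemma 2** (Detector Gadget). *There is a member $v$ that sells protection 1 on each input and satisfies*

$$s\le\theta_0\ \Rightarrow\ a_v\ge(1+\varepsilon)l_v\text{ and }x_v\le\varepsilon,$$

$$s\ge\theta_1\ \Rightarrow\ a_v<(1-\varepsilon)l_v\text{ and }x_v=\Omega(1).$$

*Proof.* Write $\theta_1=(1+\nu)\theta_0$. Give $v$ external assets $(1+\nu/2)\theta_0$ and size $\nu\theta_0/4$. In the first case, $a_v/l_v\ge\frac{1+\nu/2}{1+\nu/4}$, a constant above 1. In the second case, $a_v/l_v\le\frac{1+\nu/2}{1+\nu}$, a constant below 1. $\square$

The detector is much smaller than its inputs. The next gadget restores size, and it is where the constant $1/8$ arises.

**Lemma 3** (Amplifier Gadget). *A detector can be extended by pairs of members $(A_j,B_j)$, $j=0,1,\dots,J$, for any $J$, whose sizes grow by a factor $1+\kappa$ from one pair to the next. The loss $x$ of each of these* amplifier banks *satisfies the following.*

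1. *$x\le\max(h,3\eta/4)-\kappa/2$.*
2. *If $s\le\theta_0$ and $h\le\eta$, then $x\le\varepsilon$.*
3. *If $s\ge\theta_1$ and $h\ge(1-3\mu)\eta$, then $x\ge\eta/2$.*

*Proof.* We first construct $(A_0,B_0)$. Take the size of the detector $v$ as the unit. Add a member $v'$ of size $\eta$ with external assets $2\eta$ that sells protection 1 on $v$. Then $x_{v'}\le\varepsilon$ if $s\le\theta_0$, and $x_{v'}\ge1-O(\eta)$ if $s\ge\theta_1$.

Let $A_0$ and $B_0$ each have half the size of $v$. Per unit of its size, each holds debt $3\eta/5$ of $v'$ and has external assets $1-3\eta/5+\varepsilon$. Their losses are $(\frac35\eta x_{v'}-\varepsilon)^+\pm\varepsilon$, which gives all three claims for $j=0$.

Now let $(A,B)$ be a pair, take its size as the unit, and define the next pair $(A',B')$ as follows. Both banks have size $1+\kappa$ and external assets $\kappa+(1+\eta)\varepsilon$. Bank $A'$ holds the debt of $B$, and $B'$ holds the debt of $A$. Bank $A'$ sells protection 1 on $A$ to $B'$, and $B'$ sells protection 1 on $B$ to $A'$. Both trades are covered.

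From its insured claim on $B$, bank $A'$ receives $1-x_B+(1-h)x_B=1-hx_B$. Hence $x_{A'}=\Phi^+\pm\varepsilon$, where

$$\Phi:=1-\frac{a_{A'}}{l_{A'}}=\frac{x_A+hx_B-(1+\eta)\varepsilon}{1+\kappa+x_A}.\tag{2}$$

The first expression shows that $\Phi$ is nondecreasing in $x_A$, $x_B$ and $h$. The case of $B'$ is symmetric. We check that each claim passes from $(A,B)$ to $A'$.

1. Let $X:=\max(h,3\eta/4)-\kappa/2$, so that $h\le X+\kappa/2$ and $X\ge\varepsilon$. At $x_A=x_B=X$, the numerator of (2) is at most
$$X(1+X+\kappa/2)-(1+\eta)\varepsilon\ \le\ (X-\varepsilon)(1+\kappa+X),$$
because $\varepsilon\le\kappa/2$ and $\kappa\le\eta$. Thus $\Phi\le X-\varepsilon$.

2. If $x_A,x_B\le\varepsilon$ and $h\le\eta$, then $\Phi\le0$.

3. At $x_A=x_B=\eta/2$, the inequality $\Phi\ge\eta/2+\varepsilon$ is equivalent to
$$\frac\eta2\Bigl(h-\kappa-\frac\eta2\Bigr)\ \ge\ (1+\eta)\varepsilon+\Bigl(1+\kappa+\frac\eta2\Bigr)\varepsilon.$$
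The left side is at least $(1-8\mu)\eta^2/4$, and the right side is at most $2(1+\eta)\sigma\eta^2$. By the choice of $\mu$, the inequality holds for small $\eta$. $\square$

We call the whole construction a *$(\theta_0,\theta_1)$-gate*, with output bank $A_J$.

### 4.3 Reducing Circuits to Financial Systems

Take an instance as in Theorem 3, with NOT gate $z=\mathrm{NOT}(y)$. Put $\xi:=\kappa/8$ and $\eta_0:=\eta-\kappa$. We represent each node by the output bank of a gate, according to the following table. The *reader* is a member of size 1 without external assets. It holds the only debt of the CCP, of notional 1, so its loss is $h\pm\varepsilon$.

| Node | Input banks | Thresholds |
|---|---|---|
| output of OR | both inputs | $(\eta/8,\ \eta/4)$ |
| output of AND | both inputs | $(\eta-3\xi,\ \eta-2\xi)$ |
| first output of PURIFY | the input | $(\eta/8,\ \eta/4)$ |
| second output of PURIFY | the input | $(\eta/4,\ 3\eta/8)$ |
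| $z$ | the reader | $(\eta_0-\mu\kappa/8,\ \eta_0-\mu\kappa/16)$ |

To every node we also attach a *lower detector* with thresholds $(\xi/2,\xi)$ and an *upper detector* with thresholds $(\eta/2-\xi,\eta/2)$. If the circuit has $n$ nodes, we extend each amplifier until its output has size at least $n+3$. The sink's purchases are then covered.

It remains to make the haircut depend on $y$. Attach one more $(\eta/8,\eta/4)$-gate to $y$, the *main gate*. Call the trades between its amplifier banks the *main trades*. Let $V$ be $d_C$ plus the total notional of all other trades so far. Extend the main gate until the main trades have total notional at least $\mu V/(\eta\varepsilon)$. Now rescale the entire system so that

- the main trades have total notional $\mu/\eta$, and hence
- all other trades and $d_C$ add up to at most $\varepsilon$.

Finally, add an *anchor trade*. A member $b$ with size $\varepsilon$ and external assets $1-\eta_0$ sells protection 1 on a member $o$ of size 1 without assets. We have $x_o\ge1-\varepsilon$ and $x_b=\eta_0\pm2\varepsilon$.

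The result is a centrally cleared covered system. For fixed $\eta$, every amplifier has $O(\log n)$ pairs, so the construction takes polynomial time.

**Lemma 4** (The CCP as a NOT Gate). *In every $\varepsilon$-solution, $(1-3\mu)\eta\le h\le\eta$. Moreover,*

$$x_y\le\eta/8\ \Rightarrow\ h\ge\eta_0-8\varepsilon,\qquad\qquad x_y\ge\eta/4\ \Rightarrow\ h\le\eta_0-\mu\kappa/6+6\varepsilon.$$

*Proof.* For a trade $m$, let $u_m$ be its notional times the loss of its reference entity, and let $i(m)$ be its seller. Since $e_C=d_C$, we have $l_C=d_C+\sum_m u_m$ and $l_C-a_C=\sum_m u_mx_{i(m)}$. Multiplying (1) by $l_C$ gives

$$d_Ch+\sum_m u_m\bigl(h-x_{i(m)}\bigr)=0\pm\varepsilon l_C.$$

Let $U$ be the sum of the $u_m$ over the main trades, and let $S$ be their contribution to the left side. The anchor trade contributes $h-\eta_0\pm3\varepsilon$, and the remaining terms have total absolute value at most $\varepsilon$. As $l_C\le2+U$, we obtain

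$$h=\eta_0-S\pm(6+U)\varepsilon.\tag{3}$$

Suppose that $h\ge3\eta/4$. By part 1 of Lemma 3, every seller in a main trade has loss at most $h-\kappa/2$, so $S\ge U\kappa/2$. Using $\varepsilon\le\kappa/7$, we get

$$h\le\eta_0-U\kappa/3+6\varepsilon\le\eta.\tag{4}$$

Thus $h\le\eta$ in every case. By part 1 again, all amplifier banks have loss at most $\eta$. Hence $U\le\mu$ and $S\le Uh\le\kappa$. Now (3) gives $h\ge\eta_0-\kappa-7\varepsilon\ge(1-3\mu)\eta$. In particular $h\ge3\eta/4$, so (4) always holds.

We may now apply parts 2 and 3 of Lemma 3 to the main gate. If $x_y\le\eta/8$, then $U\le\varepsilon\mu/\eta$ and $S\le\varepsilon$, and (3) gives the first implication. If $x_y\ge\eta/4$, then $U\ge\mu/2$, and (4) gives the second. $\square$

*Proof of Theorem 2.* By Lemma 4, the system has haircut at most $\eta$, and the conditions on $h$ in Lemma 3 always hold. In particular, every node has loss at most $\eta-4\xi$.

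Let $D$ be an $\varepsilon$-default set and fix an $\varepsilon$-solution that witnesses this. Give a node the value 0 if its lower detector is not in $D$, the value 1 if its upper detector is in $D$, and $\bot$ otherwise. By Lemma 2, its loss $x$ satisfies

$$x\le\varepsilon\ \Rightarrow\ \text{value }0\ \Rightarrow\ x<\xi,\qquad\qquad x\ge\eta/2\ \Rightarrow\ \text{value }1\ \Rightarrow\ x>\eta/2-\xi.$$

So the values are well defined. By Lemma 3, the output of a gate has value 0 if $s\le\theta_0$ and value 1 if $s\ge\theta_1$. We check the constraints.

- *OR.* Two inputs of value 0 give $s<2\xi\le\eta/8$. An input of value 1 gives $s\ge\eta/4$.
- *AND.* An input of value 0 gives $s<\xi+(\eta-4\xi)$. Two inputs of value 1 give $s>\eta-2\xi$.
- *PURIFY.* An input of value 0 gives $s\le\eta/8$, and one of value 1 gives $s\ge3\eta/8$. For any input, either $s\ge\eta/4$ and the first output is 1, or $s\le\eta/4$ and the second output is 0.
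- *NOT.* If $y$ has value 0, then by Lemma 4 the reader has loss at least $\eta_0-9\varepsilon\ge\eta_0-\mu\kappa/16$, so $z$ has value 1. If $y$ has value 1, the reader has loss at most $\eta_0-\mu\kappa/6+7\varepsilon\le\eta_0-\mu\kappa/8$, so $z$ has value 0.

The values depend only on $D$, and they solve the circuit. Theorem 3 completes the proof. $\square$

*Remark 1* (Netting). An amplifier bank buys protection on one entity and sells protection on another, and the model does not offset these positions. For $\sigma<1/16$, the construction can be changed so that no member both buys and sells.

Use only the banks $A_j$. Between $A$ and $A'$, insert a member without external assets that holds the debt of $A$, buys the protection sold by $A'$, and owes 1 to $A'$. Its loss is $hx_A\pm\varepsilon$. Raise the external assets of $A'$ by $\varepsilon$. Then $1-a_{A'}/l_{A'}\in[\Phi-2\varepsilon,\Phi]$, with $x_B=x_A$ in (2). Parts 1 and 2 of Lemma 3 are unaffected. Part 3 now requires $\Phi\ge\eta/2+3\varepsilon$, which holds if $1-8\mu>16\sigma$ and $\eta$ is small. The rest of the proof is the same.

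## 5 Small Haircuts

We now show that the constant $1/8$ in Theorem 2 cannot be improved unless PPAD = FP.

**Theorem 4.** *Fix $\eta\in(0,1)$ and $\varepsilon>\frac12(1-\sqrt{1-\eta})^2$. Given a centrally cleared covered system without default costs that is promised to have haircut at most $\eta$, an $\varepsilon$-solution can be found in polynomial time.*

The promise holds, for example, if the external assets of the CCP cover a share $1-\eta+\varepsilon\le1$ of its maximum liabilities.

Let $\lambda:=1-\eta$. The idea is to let every seller pass on to its creditors at most a share $\lambda$ of any change in its CDS liabilities. This offsets the share that buyers bear through the haircut. The following lemma bounds the error that this causes.

**Lemma 5** (Envelope). *Let $d>0$. For $a,u\ge0$, define*

$$\phi(a,u):=\min\Bigl(1,\frac a{d+u}\Bigr),\qquad \bar\phi(a,u):=\max_{v\ge0}\Bigl(\phi(a,v)-\frac\lambda d|u-v|\Bigr).$$

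*Then $\bar\phi$ can be evaluated in polynomial time, $0\le\bar\phi-\phi\le(1-\sqrt\lambda)^2$, and*

$$d\,|\bar\phi(a,u)-\bar\phi(\tilde a,\tilde u)|\le|a-\tilde a|+\lambda|u-\tilde u|.$$

*Proof.* The last inequality holds for each function in the maximum, and hence for $\bar\phi$.

Since $\phi$ is nonincreasing in its second argument, only $v\le u$ matters. On $[0,u]$, the objective increases while $v\le a-d$ and is convex afterwards. The maximum is therefore attained at $v=u$ or at $v=\min(u,(a-d)^+)$.

The choice $v=u$ shows that $\bar\phi\ge\phi$. For $v\le u$, we have $\phi(a,u)\ge\phi(a,v)\frac{d+v}{d+u}$. With $\Delta:=(u-v)/d$, this gives

$$\phi(a,v)-\lambda\Delta-\phi(a,u)\le\frac{\Delta}{1+\Delta}-\lambda\Delta=1+\lambda-\frac1{1+\Delta}-\lambda(1+\Delta)\le(1-\sqrt\lambda)^2.\qquad\square$$

*Proof of Theorem 4.* Choose a rational $\varepsilon_0$ with $\frac12(1-\sqrt\lambda)^2\le\varepsilon_0<\varepsilon$. We may assume $\varepsilon\le1$. Let $\gamma:=(\varepsilon-\varepsilon_0)/4$.

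Members of size zero affect nobody, and we give them recovery rate 1. Write $r$ for the recovery rates of the other members and $t$ for that of the CCP. For a member $i$, let $u_i:=\sum_k c^k_{i,C}x_k$ and, with $d=d_i$ in Lemma 5,

$$G_i(r,t):=(1-\gamma)\bigl(\bar\phi(a_i,u_i)-\varepsilon_0\bigr)^+\in[0,1].$$

This function is continuous and satisfies $G_i=F_i\pm(\varepsilon_0+\gamma)$ for all $r$ and $t$.

*Step 1: for fixed $t\ge\lambda$, the map $G(\cdot,t)$ is a contraction.* We use the norm $\|r\|:=\sum_i d_i|r_i|$. The coefficient of $r_k$ in $a_i$ is $c^\emptyset_{k,i}-tc^k_{C,i}$, which is nonnegative because members are covered. By Lemma 5,

$$\|G(r,t)-G(\tilde r,t)\|\le(1-\gamma)\sum_k|r_k-\tilde r_k|\sum_{i\ne C}\bigl(c^\emptyset_{k,i}-tc^k_{C,i}+\lambda c^k_{i,C}\bigr).$$

The book is matched and $\lambda\le t$, so the inner sum is at most $d_k$. Hence $G(\cdot,t)$ contracts by $1-\gamma$ and has a unique fixed point $r(t)$.

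Rounded iteration approximates $r(t)$ to $b$ bits in time polynomial in $b$, $1/\gamma$ and the input length. If $\Lambda$ is the sum of all notionals, then $\|G(r,t)-G(r,\tilde t)\|\le\Lambda|t-\tilde t|$, and so $\|r(t)-r(\tilde t)\|\le\Lambda|t-\tilde t|/\gamma$. By non-degeneracy, $F$ has a Lipschitz constant of polynomial bit length. The same is thus true of

$$\psi(t):=F_C(r(t),t)-t,\qquad t\in[\lambda,1].$$

*Step 2: $\psi(\lambda)\ge0\ge\psi(1)$.* The second inequality is trivial. For the first, apply Brouwer's theorem to the map

$$(r,t)\mapsto\bigl(G(r,t),\ \min(\lambda,F_C(r,t))\bigr).$$

A fixed point with $t<\lambda$ would be an $\varepsilon$-solution with haircut above $\eta$, contrary to the promise. So there is a fixed point with $t=\lambda$. By uniqueness it has $r=r(\lambda)$, and hence $F_C(r(\lambda),\lambda)\ge\lambda$.

*Step 3: bisection.* Bisect $[\lambda,1]$, evaluating $\psi$ at the midpoint to within $\gamma$. Stop if the computed value has absolute value at most $2\gamma$. Otherwise its sign is correct, and we keep a half on which $\psi$ changes sign. By the Lipschitz bound, we stop after polynomially many steps, at a point $t$ with $|\psi(t)|\le3\gamma$.

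The vector $(r(t),t)$ is a fixed point of $F$ up to an error of $\max(\varepsilon_0+\gamma,3\gamma)\le\varepsilon-\gamma$. An approximation of it to polynomially many bits is therefore an $\varepsilon$-solution. $\square$

## 6 Conclusion

In this paper, we have asked whether the tractability of covered CDSs extends to an intermediary that takes no position of its own. It does not, even if there is only one such bank. A defaulting CCP pools the shortfalls of its sellers, which provides one negation, and it passes them on to insured buyers, which provides amplification. Together, these effects can encode every problem in PPAD.

This adds to the account of SSB of where complexity comes from. Their hard instances rest on speculative positions and need no counterparty risk. Ours contain no speculative positions and rest on the default of the CCP. In this model, a ban on naked CDSs that exempts the clearing house does not ensure that a stress test has a solution, or that one can be found efficiently. A bound $\eta$ on the haircut does help: without default costs, it permits an error of about $\eta^2/8$.

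Our results are worst-case statements in a model with proportional payments, where the resources of the CCP enter only as assets. Margin accounts and assessments on surviving members remain to be studied. It is also open whether Theorem 4 extends to two or more CCPs, where bisection no longer applies, and what the exact threshold is when $\eta$ is not small.
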